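# Lower Bounds for a Gradient-Based Biconnectivity Controller in Multi-robot Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot team survives the loss of any one member when its communication graph is biconnected. Zareh, Sabattini and Secchi proposed to enforce this property by letting each robot scale its own links by $\epsilon$ and ascend the third-smallest eigenvalue of the resulting Laplacian. They left the convergence rate open. We show that there is no polynomial bound, even for teams on which the controller succeeds. We use their planar $R$-disk model and communication parameters, with the controller acting alone and any fixed $\epsilon\in(0,1)$. There are teams of $n$ robots that become biconnected only after some robot has travelled a distance $2^{n^c}$, where $c=c(\epsilon)>0$. No choice of nonnegative, individual, time-varying gains avoids this. For rational $\epsilon$, it is PSPACE-hard to decide whether the controller ever reaches biconnectivity. Both results tolerate inverse-polynomial errors in the initial positions and in the estimated gradients.

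## I. Introduction

Gradients of Laplacian eigenvalues are a standard tool for controlling the connectivity of a robot network. In the usual schemes, all robots estimate one quantity, the algebraic connectivity, and follow its gradient [3], [4]. This shared objective is the basis of the analysis.

Tolerating the failure of a robot requires biconnectivity. It can be restored by relocation algorithms that use the block structure of the graph [5], [6]. Zareh, Sabattini and Secchi gave a decentralized spectral alternative. In [2], a robot weakens its own links by a factor $\epsilon$ and tests the third-smallest eigenvalue of the perturbed Laplacian. In [1], a robot that fails the test follows the gradient of that eigenvalue. The authors prove that their eigenvector estimator converges, illustrate the closed loop by simulation, and name the convergence rate as future work. We know of no later bound for the closed loop.

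In this scheme, different robots climb different functions. Such dynamics can cycle [7], and learning dynamics in games can imitate very general flows [8]. Very long transients or computational universality are known for flocking and influence systems [9], [10] and for Hopfield networks [11]. Finding approximate limit cycles of a vector field given by a circuit is PSPACE-complete [12]. These results do not cover the controller of [1]. Its payoffs and couplings cannot be chosen, and its only input is a set of points in the plane.

In this paper, we show that those points suffice to program the controller. In the model of [1], for every fixed $\epsilon\in(0,1)$, a team of polynomial size emulates any linearly coupled network of cubic units (Theorem 1). This gives a lower bound $2^{n^c}$ on travel for all gains (Theorem 2) and, for rational $\epsilon$, PSPACE-hardness (Theorem 3). The bounds hold with exact and instantaneous eigenvector estimates, so a better estimator cannot remove them.

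Some ingredients are borrowed. Cubic networks are the known normal form of weakly coupled units near a cusp [13]. Our logic uses Muller's C-element [14], ring oscillators and master–slave latches, and analog counters were used to produce long transients in [11]. The new part is the realization by robots. It combines an explicit cusp, a pair of resistors that turns the $\epsilon$-perturbation into a one-way coupling, and an electrical crossover inside a disk graph.

Section II fixes the notation, and Section III states the problems. Section IV contains the construction and the theorems. Section V gives two examples, and Section VI concludes.

## II. Preliminaries

Robots $1,\dots,n$ have positions $p_i\in\mathbb R^2$. In [1], two robots at distance $d\le R$ share a link of weight $e^{-d^2/(2\sigma)}$, with $R=0.5$ and $\sigma=0.125$. Taking $R$ as the unit of length gives
$$a_{ij}=\begin{cases}e^{-\|p_i-p_j\|^2},&\|p_i-p_j\|\le 1,\\0,&\text{otherwise.}\end{cases}$$
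Let $\mathcal N_i$ be the set of neighbors of $i$. Let $\mathcal L^i(\epsilon)$ be the Laplacian obtained by multiplying the weights of the links at $i$, and no others, by $\epsilon$. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$. A configuration is *within $r$* of another if each robot is displaced by at most $r$.

We use a standard consequence of the Weyl and Davis–Kahan theorems [15]. Suppose a simple eigenvalue of a symmetric matrix is at distance at least $g$ from the others. After a symmetric perturbation of norm $r\le g/4$, it is still simple, it has the same index, and its unit eigenvector has moved by $O(r/g)$, up to sign.

A *cubic network* is a system
$$\dot\xi_i=\gamma_i(t)\,\rho_i\Big(-\xi_i^3+\sum_{j=1}^N B_{ij}\xi_j+b_i+\delta_i(t)\Big),\qquad i=1,\dots,N, \tag{1}$$
with gains $\gamma_i\ge0$, rates $\rho_i$, and arbitrary measurable disturbances $|\delta_i|\le10^{-3}$. The matrix $B$ need not be symmetric. The network has *size* $S\in\mathbb N$ if
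$$2\le N\le S,\qquad |B_{ij}|,|b_i|\le S,\qquad 1/S\le\rho_i\le1 .$$
We call the bracket in (1) the *drift*. A box on whose faces the drift points strictly inward is invariant for all gains.

Throughout, $\epsilon\in(0,1)$ is fixed. The notation $O^*(\cdot)$ hides a factor $S^C$, where $C$ depends only on $\epsilon$.

## III. Problem Statement

**Definition 1.** An *articulation point* of a connected graph is a node whose removal disconnects it. A connected graph with no such node is *biconnected*. Robot $i$ is *locally biconnected* if $\{i\}\cup\mathcal N_i$ induces a biconnected graph.

**Definition 2.** Robot $i$ is *active* if it is not locally biconnected and it fails the check of [2],
$$\lambda_3(\mathcal L^i(\epsilon))>\epsilon\sqrt n\,\Big(\sum_j a_{ij}^2\Big)^{1/2}. \tag{2}$$

If $\lambda_3(\mathcal L^i(\epsilon))$ is simple, with unit eigenvector $v$, the control of [1] is
$$u_i=\nabla_{p_i}\lambda_3(\mathcal L^i(\epsilon))=\epsilon\sum_{j\in\mathcal N_i}(v_i-v_j)^2\,\nabla_{p_i}a_{ij}. \tag{3}$$

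**Definition 3.** A *run* is a locally absolutely continuous motion in which inactive robots stand still and active robots obey
$$\dot p_i=\gamma_i(t)\,\big(u_i+d_i(t)\big).$$
The gains $\gamma_i\ge0$ are locally integrable. The estimation errors $d_i$ are measurable, with $\|d_i\|\le1/n$. The run has *unit gain* if all $\gamma_i\equiv1$. We follow it up to the first time $T\le\infty$ at which the graph is biconnected.

The algorithm of [1], with ideal estimators and no other control term, is the unit-gain run with $d_i\equiv0$. General gains also cover pausing, taking turns, and saturating or normalizing the gradient.

We consider two problems.

**Problem 1.** When the algorithm reaches biconnectivity, does it do so with time and travel polynomial in $n$, possibly after retuning the gains?

**Problem 2.** Can the configurations from which it reaches biconnectivity be recognized efficiently?

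## IV. Main Contribution

The argument has three steps.

a) We design a resistor circuit in which the forces on $N$ robots reproduce a given cubic network.

b) We build this circuit in the plane from robots that never move, and show that $v_3(\mathcal L^i(\epsilon))$ gives its electrical potentials.

c) We program the cubic network.

### A. An ideal circuit

Fix a cubic network of size $S$, and put $h=\sqrt{2/3}$. The circuit has a *source* at potential 1 and a *ground* at potential 0. It also has two *ports* $(i,+)$ and $(i,-)$ for each $i\le N$.

Port $s$ is joined to the source by a conductance $g_s$, and to port $t$ by a conductance $c_{st}=c_{ts}$. Port $s=(i,\pm)$ is joined to the ground by
$$w_s=\bar w_s\exp(\pm2hx_i-x_i^2-y_i^2),$$
where $(x_i,y_i)$ is the displacement of robot $i$.

From the viewpoint of robot $i$, put $\theta_s=\epsilon$ at its own two ports and $\theta_s=1$ at the others. The potentials that it sees solve
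$$(g_s+\theta_sw_s)U_s+\sum_tc_{st}(U_s-U_t)=g_s\qquad\text{for all ports } s. \tag{4}$$
Define the force on robot $i$ by
$$f_i=\sum_{s=(i,\pm)}U_s^2\,\nabla_{(x_i,y_i)}w_s .$$

**Lemma 1.** *Let $0<\eta\le S^{-C}$, with $C=C(\epsilon)$ large enough. There are $c_{st}\ge0$ and $\bar w_s,g_s>0$, with $c_{st},\bar w_s^{\pm1},g_s^{\pm1}=O^*(1)$, such that the following holds. If $x_j=\eta\xi_j$, $|\xi_j|\le3$ and $|y_j|\le\eta^2$ for all $j$, then the components of $f_i$ are*
$$f_i^x=\eta^3\rho_i\Big(-\xi_i^3+\sum_jB_{ij}\xi_j+b_i\Big)+O^*(\eta^4),\qquad f_i^y=-2D_iy_i,\quad D_i\ge\rho_i .$$

*Proof.* Write $\bar w_s=\beta_s/(1-q_s)^2$ and $g_s=\epsilon\bar w_s(1-q_s)/q_s$. Start from
$$q_{i+}=\tfrac16,\qquad q_{i-}=\tfrac1{12},\qquad\beta_{i\pm}=\tfrac9{11}\rho_i .$$
Setting $y=0$ changes $f_i^x$ by $O^*(\eta^4)$, so we compute this component at $y=0$.

*The cubic term.* First let all $c_{st}=0$. For a port $s$ of robot $i$, drop the indices and put $W=e^{\pm2hx-x^2}-1$. Then $U_s=(1-q)/(1+qW)$, and hence
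$$U_s^2w_s'=\beta\,\frac{d}{dx}\frac{W}{1+qW}.$$
Since $4h^2=8/3$, we have $W=\pm2hx+\frac13x^2\mp\frac{10}{9}hx^3-\frac{29}{54}x^4+O(x^5)$. Therefore
$$\begin{aligned}\frac W{1+qW}={}&\pm2hx+\big(\tfrac13-\tfrac83q\big)x^2\pm2h\big(-\tfrac59-\tfrac23q+\tfrac83q^2\big)x^3\\&+\big(-\tfrac{29}{54}+\tfrac{77}{27}q+\tfrac83q^2-\tfrac{64}9q^3\big)x^4+O(x^5).\end{aligned} \tag{5}$$
At $q=\frac16$ the three brackets equal $-\frac19,-\frac{16}{27},-\frac5{243}$. At $q=\frac1{12}$ they equal $\frac19,-\frac{16}{27},-\frac{277}{972}$. The sum over the two ports is thus $-\frac{11}{36}x^4+O(x^5)$, which gives $f_i^x=-\rho_ix_i^3+O(x_i^4)$.

*The couplings.* Now put $c_{st}=\eta^2\hat c_{st}$ between ports of different robots, with $\hat c_{st}=O^*(1)$. Let $V_t=g_t/(g_t+\theta_tw_t)$. For a port $s$ of robot $i$, equation (4) gives
$$U_s=V_s+\frac{\eta^2}{g_s+\epsilon w_s}\sum_t\hat c_{st}(V_t-V_s)+O^*(\eta^4).$$
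So $f_i^x$ gains a term $\eta^2H_i(x)+O^*(\eta^4)$, where
$$H_i=\sum_{s=(i,\pm)}\frac{2g_sw_s'}{(g_s+\epsilon w_s)^2}\sum_t\hat c_{st}(V_t-V_s).$$
Replacing $H_i$ by its affine Taylor polynomial at $0$ costs another $O^*(\eta^4)$ in $f_i^x$. Define
$$\nu_s=\frac{g_s\bar w_s}{(g_s+\bar w_s)^2},\qquad r_s=\Big(\frac{g_s+\bar w_s}{g_s+\epsilon\bar w_s}\Big)^2=\Big(1-q_s+\frac{q_s}\epsilon\Big)^2 .$$
These positive numbers depend only on $\epsilon$ and on the sign of the port. For $j\ne i$,
$$\partial_jH_i(0)=-\frac{16}3\sum_{s=(i,\pm)}\ \sum_{t=(j,\pm)}\operatorname{sgn}(s)\operatorname{sgn}(t)\,\nu_s\nu_t\,r_s\,\hat c_{st}. \tag{6}$$

Consider the pair $(\partial_jH_i(0),\partial_iH_j(0))$. The resistors $(i+,j-)$, $(i-,j+)$ and $(i+,j+)$ contribute to it positive multiples of
$$(r_+,r_-),\qquad(r_-,r_+),\qquad(-1,-1),$$
respectively. Since $\epsilon<1$, we have $r_+>r_-$. The first two vectors are therefore independent, and the third is a negative multiple of their sum. Hence their nonnegative combinations cover $\mathbb R^2$. We can thus choose $0\le\hat c_{st}=O^*(1)$ with $\partial_jH_i(0)=\rho_iB_{ij}$ for all $j\ne i$.

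*The constant and diagonal terms.* Add $\eta^2\hat\beta_i$ to $\beta_{i+}$ and $\eta^2\hat q_i$ to $q_{i+}$, with $\hat\beta_i,\hat q_i=O^*(1)$. By (5), this adds
$$\eta^2\Big[\hat\beta_i\big(2h-\tfrac29x_i\big)-\tfrac{48}{11}\rho_i\hat q_ix_i\Big]+O^*(\eta^4)$$
to $f_i^x$. The change in the coupling term is included in the error. Choose $\hat\beta_i$ so that $H_i(0)+2h\hat\beta_i=\eta\rho_ib_i$. Then choose $\hat q_i$ so that the total coefficient of $\eta^2x_i$ is $\rho_iB_{ii}$. This proves the formula for $f_i^x$.

Finally, $\partial w_s/\partial y_i=-2y_iw_s$ at the ports of $i$. So $D_i=\sum_{s=(i,\pm)}U_s^2w_s=\frac{18}{11}\rho_i+O^*(\eta)\ge\rho_i$. ∎

### B. Realization in the plane

Let $K$ be a large integer, and assume $\eta\le10^{-3}$. Write $\langle a,b\rangle=(ha,hb)$ for the lattice point in column $a$ and row $b$. Since $h<1<\sqrt2h$, two lattice points are within range exactly when they are lattice neighbors.

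A *cluster* is a set of at least two robots at one point. A *wire* is a lattice path with a cluster at each point, of size $K^4$ unless stated otherwise. The team is divided into $2N+3$ *nets*: one for each port, the source, the ground, and a *dummy*. The dummy supplies $\lambda_2$, so that the mode we need has index three.

1. **Buses.** Each net has a horizontal wire in its own row among $10,20,\dots,10(2N+3)$. It runs from column 0 to the last column used below. For the source, ground and dummy, the cluster in column 0 has $K^5$ robots and is called *heavy*.

2. **Mobile robots.** Robot $i\le N$ is a single robot at $\langle30i,0\rangle+(x_i,y_i)$, and it belongs to the ground net. A ground wire runs from $\langle30i,1\rangle$ up to the ground bus. The wire of port $s=(i,\pm)$ runs horizontally from $\langle30i\pm1,0\rangle$ to column $30i\pm10$, and then up to its bus. Its first cluster has $\lceil e^{h^2}\bar w_sK^3\rceil$ robots.

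3. **Resistors.** Every two buses are joined by a vertical wire, in its own column among $30N+20,30N+30,\dots$. The fourth and fifth clusters above the lower bus have $K$ and $2+\lceil e^{h^2}cK^2\rceil$ robots. The link between them separates the two nets. Here $c=g_s$ for the source and port $s$, $c=c_{st}$ for two ports, and $c=0$ otherwise.

4. **Crossovers.** Suppose a vertical wire passes a bus on which it does not end. Take the crossing as the origin, and replace the five clusters at $(0,0)$, $(\pm h,0)$, $(0,\pm h)$ by those in the table.

| Position | Size | Belongs to |
|---|---|---|
| $(0,0)$ | $2$ | bus |
| $(\pm0.95,0)$ | $K^4$ | bus |
| $(0,\pm0.45)$ | $K^2$ | vertical wire |
| $(0,\pm1.2)$ | $K^4$ | vertical wire |

5. **Tail.** A wire of the ground net runs from $\langle30,-1\rangle$ through $\langle30,-10\rangle$ and $\langle30N,-10\rangle$ to $\langle30N,-2\rangle$. It ends in one more cluster of size $K^4$, the *tip*, at $\langle30N,0\rangle+(0.28,-0.96)$.

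In a crossover, consecutive clusters of either line are within range, and the product of their sizes is at least $K^4$. Since $0.95^2+0.45^2>1$, the only links between the two lines join $(0,0)$ to $(0,\pm0.45)$. There the product is only $2K^2$. The circuit elements have order $K^3$, so on their scale both lines conduct well and are nearly insulated from each other.

There are $O(N^3)$ occupied points, and $3K^5\le n\le4K^5$ for large $K$. Robots in clusters are called *static*. A configuration is *admissible* if:

- each static robot is within $n^{-4}$ of its point;
- $|x_i|\le3\eta$ and $|y_i|\le\eta^2$ for all $i\le N$;
- robot $N$ has no link to the tip.

At $x=y=0$, the tip is at distance exactly 1 from robot $N$. Every other distance between occupied points differs from 1 by at least $0.05$. Hence all admissible configurations have the same edge set.

**Lemma 2.** *In an admissible configuration, the static robots are locally biconnected and the mobile robots are not. The graph is connected, and robot 1 is its only articulation point. Adding any link between robot $N$ and the tip makes it biconnected.*

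*Proof.* A static robot has the same closed neighborhood as another robot of its cluster. It is therefore locally biconnected and is not an articulation point. The neighbors of a mobile robot form three or four mutually nonadjacent clusters, so it is not locally biconnected.

The static robots outside the tail induce a connected graph, and every mobile robot has a neighbor in it. The tail is attached only to robot 1. Thus robot 1 is the only articulation point, and it stops being one when the tail is also attached to robot $N$. ∎

**Lemma 3.** *Let $K\ge S^C$, with $C=C(\epsilon)$ large enough. In an admissible configuration, every mobile robot $i$ is active, $\lambda_3(\mathcal L^i(\epsilon))$ is simple, and*
$$u_i=2\epsilon K^{-2}\big(f_i+O^*(1/K)\big).$$

*Proof.* Keep the edge set fixed, and first place the static robots exactly at their points. The vectors that are constant on each cluster form an invariant subspace of $\mathcal L^i(\epsilon)$. On its orthogonal complement all eigenvalues are at least 2, because each cluster is a clique with unit weights.

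For an occupied point $P$, let $\mu_P$ be its number of robots divided by $K^5$. Let $\kappa_{PQ}$ be the total perturbed weight between $P$ and $Q$, divided by $K^3$. With $\lambda=\ell/K^2$, the eigenvalue equation on the invariant subspace is
$$\sum_Q\kappa_{PQ}(v_P-v_Q)=\ell\,\mu_Pv_P. \tag{7}$$
The construction has three properties.

- Each net is connected by links with $\kappa\ge\epsilon K/e$.
- The links between different nets are the elements $\theta_sw_s$, $g_s$, $c_{st}$ of (4), each up to $O(1/K)$, together with links having $\kappa=O(1/K)$.
- The three heavy points have $\mu=1$. All other points have total mass $O^*(1/K)$.

Write $v_{\rm so},v_{\rm gr},v_{\rm du}$ for the values at the heavy points, and put $E(v)=\sum_{\{P,Q\}}\kappa_{PQ}(v_P-v_Q)^2$. Every point is joined to the heavy ground point or the heavy dummy point by a path of links with $1/\kappa=O^*(1)$. By the Cauchy–Schwarz inequality,
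$$\max_Pv_P^2=O^*\big(E(v)+v_{\rm gr}^2+v_{\rm du}^2\big). \tag{8}$$

*Eigenvalues.* We apply the min-max theorem to $E(v)/\sum_P\mu_Pv_P^2$.

- The indicators of the dummy net and of its complement give $\ell_2=O^*(1/K)$.
- The indicators of the source, ground and dummy nets give $\ell_3=O^*(1)$.
- The constraints $v_{\rm gr}=v_{\rm du}=0$ and (8) give $1/\ell_3=O^*(1)$.
- Adding the constraint $v_{\rm so}=0$ leaves mass $O^*(1/K)$, and gives $1/\ell_4=O^*(1/K)$.

Hence $\lambda_3=\ell_3/K^2$, and it is at distance at least $K^{-3}$ from all other eigenvalues.

*Eigenvector.* Let $v$ solve (7) for $\ell_3$, with $\sum_P\mu_Pv_P^2=1$. By (8), $\max_P|v_P|=O^*(1)$. For a link with $v_P>v_Q$, sum (7) over the points where $v\ge v_P$. All terms that remain on the left are nonnegative, so
$$\kappa_{PQ}(v_P-v_Q)\le\ell_3\sum_{P'}\mu_{P'}|v_{P'}|\le2\ell_3 .$$
It follows that $v$ is constant on each net up to $O^*(1/K)$.

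Summing (7) over the dummy net gives $v_{\rm du}=O^*(1/K)$. The relation $\sum_P\mu_Pv_P=0$ and the normalization then give, after a choice of sign,
$$v_{\rm so}-v_{\rm gr}=\sqrt2+O^*(1/K).$$
Let $v_s$ be a value of $v$ on the net of port $s$. Summing (7) over each port net shows that the numbers $(v_s-v_{\rm gr})/\sqrt2$ satisfy (4) up to $O^*(1/K)$. The matrix of (4) is symmetric, with smallest eigenvalue at least $\min_sg_s$. Therefore
$$v_s-v_{\rm gr}=\sqrt2\,U_s+O^*(1/K).$$

*Gradient.* The unit eigenvector of $\mathcal L^i(\epsilon)$ is $K^{-5/2}v$. In (3), the two port clusters contribute $2\epsilon K^{-2}(f_i+O^*(1/K))$. The other neighbors of $i$ lie in the ground net, and there are at most $2K^4$ of them. They contribute $K^4K^{-5}O^*(K^{-2})=O^*(K^{-3})$.

*Displaced static robots.* Displacements of size $n^{-4}$ change each weight and its gradient by $O(n^{-4})$, and the Laplacian by $O(n^{-3})$. So $\lambda_3$ stays simple, its eigenvector changes by $O(K^3n^{-3})$, and $u_i$ changes by $O(K^3n^{-2})=O(K^{-7})$.

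Finally, $\lambda_3=O^*(K^{-2})<\epsilon/e$, so (2) fails. By Lemma 2, robot $i$ is active. ∎

**Theorem 1.** *Fix $\epsilon\in(0,1)$. Take a cubic network of size $S$ and a state $\xi^\circ\in[-2,2]^N$ with $\xi_N^\circ\le-1$. There are a configuration $p^\circ$ of $n\ge S$ robots and scales $\eta,\omega>0$, with $n,1/\eta,1/\omega=O^*(1)$, having the following property. For any run starting within $n^{-4}$ of $p^\circ$, put $\xi_i=x_i/\eta$. Up to time $T$, and as long as $\max_i|\xi_i|\le3$:*

1. *The edge set is constant before $T$, the graph has exactly one articulation point, and only robots $1,\dots,N$ move.*
2. *In the time variable $\omega t$, the vector $\xi$ solves (1) with the gains of the run, and $\|\xi(0)-\xi^\circ\|_\infty\le10^{-3}$.*
3. *The graph is not biconnected while $\xi_N\le-\frac12$, and it becomes biconnected before $\xi_N$ reaches $\frac12$.*

*For rational $\epsilon$ and rational data, a rational $p^\circ$, with the radius $n^{-4}$ halved, can be computed in time polynomial in $S$ and the input length.*

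*Proof.* Take $\eta=S^{-C_1}$ and $K=S^{C_2}$, choosing first $C_1$ and then $C_2$ as large integers depending on $\epsilon$. Let $p^\circ$ be the layout above, with $x=\eta\xi^\circ$ and $y=0$.

While the configuration is admissible, Lemmas 2 and 3 show that the static robots stand still and that
$$\dot p_i=2\epsilon K^{-2}\gamma_i\big(f_i+O^*(1/K)\big),\qquad i\le N.$$
The error term includes $d_i$. At $|y_i|=\eta^2$, the inward force is at least $2\rho_i\eta^2$ and dominates the error. So $|y_i|\le\eta^2$ persists.

Put $\omega=2\epsilon\eta^2K^{-2}$. By Lemma 1, the horizontal equation is (1), with $\delta_i=O^*(\eta+\eta^{-3}/K)$. Our choices make $|\delta_i|\le10^{-3}$.

The squared distance from robot $N$ to any robot of the tip is $1-0.56\,\eta\xi_N+O(\eta^2)$. Together with Lemma 2, this proves the third claim.

The parameters in Lemma 1 come from explicit linear equations of bounded size. The proofs need the two kinds of rounded cluster sizes only up to an additive constant, provided they remain at least 2. The coordinates can be rounded within $n^{-4}/2$. Hence the construction takes polynomial time. ∎

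*Remark 1.* We need only $\lambda_3$ to be simple, whereas [1] assumes that all eigenvalues are simple. That assumption does not exclude our examples. On a connected graph, the discriminant of the characteristic polynomial of the Laplacian is a nonzero polynomial in the weights [16]. Distinct monomials in the $a_{ij}$ are exponentials of distinct quadratic forms, so they are linearly independent. The discriminant for each $\mathcal L^i(\epsilon)$ is therefore a nonzero analytic function of the positions. From almost every start in Theorem 1, it vanishes only at isolated times of the error-free unit-gain run.

### C. A lower bound for all gains

From now on, time is that of (1). A *cell* with inputs $z,z'\in[-2.08,2.08]$ is a variable with drift
$$\Delta=3\xi-\xi^3+0.64\,(z+z')+\delta .$$
Direct substitution gives the following facts, and their mirror images under a change of all signs.

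- **(C0)** The interval $[-2.08,2.08]$ is invariant, and $|\Delta|\le5$ on $[-1,1]$.
- **(C1)** While one input is at most 1, the condition $\xi\le-1$ persists. Indeed, $-2+0.64\cdot3.08+0.001<0$.
- **(C2)** While one input is at least 1, we have $\Delta\ge0.704-0.64\cdot1.08-0.001>0.01$ on $[1,1.6]$. At unit gain and rate $\rho$, a cell with $\xi\ge1$ then has $\xi\ge1.6$ from time $60/\rho$ on.
- **(C3)** While both inputs are at least $1.6$, we have $\Delta>0.04$ on $[-2.08,1]$. At unit gain, the cell then reaches 1 within time $80/\rho$.

A *ring* consists of cells $\xi_1,\xi_2,\xi_3$, indexed modulo 3, that start within $10^{-3}$ of $(-1.7,1.7,-1.7)$. Its *output* is $\xi_3$. The first input of cell $j$ is $-\xi_{j-1}$. We use two kinds of ring.

- In a *driven ring*, the second input of every cell is a common signal $z$, and the rates are 1.
- In a *clock*, the second input of cell $j$ is again $-\xi_{j-1}$, and the common rate is $\rho\le10^{-4}$.

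Put $\chi_k=(-1)^{k-1}$. For any gains, a ring passes through *phases* $k=1,2,\dots$, possibly staying in one of them forever. Phase $k$ starts with
$$\chi_k\xi_{k-1}\le-1,\qquad\chi_k\xi_k\le-1,\qquad\chi_k\xi_{k+1}\ge1, \tag{9}$$
and it ends when $\chi_k\xi_k$ first reaches 1. During the phase, (C1) preserves the third inequality of (9), and hence also the first. So (9) holds for $k+1$ when phase $k$ ends.

A signal $z$ makes $r$ *swings* if $\chi_kz(t_k)>1$ at some times $t_1<\dots<t_r$.

**Lemma 4.** *For any gains, if a driven ring has completed $r$ phases, then its input has made $r$ swings. If its output has made $r$ swings, then it has completed $3r$ phases.*

*Proof.* By (C1), phase $k$ cannot end unless $\chi_kz>1$ at some time during it. For the second claim, number the phases modulo 6. Then $\xi_3>1$ is possible only in phases 4, 5, 6, and $\xi_3<-1$ is possible only in phases 1, 2, 3. ∎

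Call a signal $z$ *regular* if there are successive disjoint compact intervals $I_1,I_2,\dots$, each of length at least 200, such that:

- $\chi_kz\le1$ between $I_{k-1}$ and $I_k$, or before $I_1$ when $k=1$;
- $\chi_kz\ge1$ on $I_k$;
- $\chi_kz\ge1.6$ during the last 200 time units of $I_k$.

**Lemma 5.** *Assume unit gain. Every phase of a clock ends and lasts at least $0.4/\rho$, and the output of the clock is regular. If a driven ring has a regular input, then all its phases end and its output is regular.*

*Proof.* In phase $k$ of a clock, (C2) brings $\chi_k\xi_{k-1}$ to $-1.6$ or below, and then (C3) ends the phase. The lower bound on its duration follows from (C0).

Take $I_k$ to be phase $3k+1$. There $\chi_k\xi_3\ge1$, and both inputs of cell 3, multiplied by $\chi_k$, are at least 1. The drift of $\chi_k\xi_3$ on $[1,1.6]$ therefore exceeds $1.9$. So $\chi_k\xi_3\ge1.6$ after time $0.32/\rho$, which leaves at least $0.08/\rho\ge200$. The first condition of regularity follows from the description of the phases.

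For a driven ring, we show by induction that phase $k$ ends in $I_k$, at least 60 time units before the end of $I_k$. From the start of phase $k$ to the start of $I_k$ we have $\chi_kz\le1$. By (C1), $\chi_k\xi_k\le-1$ during that time. Suppose the phase is still running when the last 200 units of $I_k$ begin. Then (C2) gives $\chi_k\xi_{k-1}\le-1.6$ within 60 units, and (C3) ends the phase within 80 more.

Let $I_k'$ run from the end of phase $3k$ to the end of $I_{3k+1}$. On this interval $\chi_k\xi_3\ge1$ and $-\chi_k\xi_2\ge1$. By (C2), $\chi_k\xi_3\ge1.6$ on all of $I_{3k+1}$. The first condition again follows from the description of the phases. Thus the intervals $I_k'$ show that the output is regular. ∎

The next theorem answers Problem 1.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $c>0$ such that, for infinitely many $n$, some configuration $p^\circ$ of $n$ robots has the following properties. From any start within $n^{-4}$ of $p^\circ$:*

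1. *The graph is connected and has one articulation point. Moving one robot by less than $1/100$ would make it biconnected.*
2. *Every unit-gain run reaches biconnectivity, at a time $T\ge2^{n^c}$.*
3. *In every run that reaches biconnectivity, whatever its gains, some robot first travels a distance of at least $2^{n^c}$.*

*Proof.* Take a clock of rate $10^{-4}$ followed by $m$ rings, each driven by the output of the preceding one. Let $\xi_N$ be the last output. For large $m$, this is a cubic network of size $S=N=3m+3$. Apply Theorem 1. By (C0), the condition $\max_i|\xi_i|\le3$ always holds. The first claim follows by moving robot $N$ to $\xi_N=1$.

If a unit-gain run had $T=\infty$, Lemma 5 would make the last ring complete phase 3. Then $\xi_N=1$, contrary to Theorem 1. So $T<\infty$.

Now take any run with $T<\infty$. At time $T$ we have $\xi_N>-\frac12$, so the last ring has completed two phases. By repeated use of Lemma 4, the output of the clock has made $2\cdot3^{m-1}$ swings. Each swing moves the corresponding robot by at least $2\eta$, so that robot has travelled at least $\eta3^m$.

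Both $n$ and $1/\eta$ are polynomial in $m$. Hence $\eta3^m\ge2^{n^c}$ for some $c>0$ and all large $m$. At unit gain all speeds are below 1 by Lemma 3, so the same bound holds for $T$. ∎

### D. Hardness of predicting success

The next theorem answers Problem 2.

**Theorem 3.** *Fix a rational $\epsilon\in(0,1)$. Given a connected configuration with rational coordinates, it is PSPACE-hard to decide whether the error-free unit-gain run reaches biconnectivity. On the hard instances, all unit-gain runs that start within $n^{-4}/2$ have the same answer. When the answer is no, the positions do not converge.*

*Proof.* We reduce from the following problem. We are given a Boolean circuit $F:\{0,1\}^m\to\{0,1\}^m$ and a string $s_0$ whose last bit is 0. We ask whether some iterate $F^k(s_0)$ has last bit 1. This is PSPACE-hard, since $F$ can be the step function of a polynomial-space Turing machine, with the last bit recording acceptance.

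*Gates.* A gate with input $|z|\le3.6$ consists of two variables of rate 1:
$$\dot\alpha=-\alpha^3+z+\delta,\qquad\dot\zeta=-\zeta^3+\alpha+\delta'.$$
The box $|\alpha|\le1.6$, $|\zeta|\le1.2$ is invariant. Call the gate *true* if $\alpha\ge0.8$ and $\zeta\ge0.9$, and *false* in the mirror case. We have $0.6-0.8^3>0.08$ and $0.8-0.9^3>0.07$. So, while $z\ge0.6$, a true gate stays true, and any gate becomes true within time 60. The mirror statement also holds.

In a *majority gate*, $z$ is a sum of three terms. Each term is $\pm1$, or $\pm\zeta$ for some gate. Two true terms give $z\ge1.8-1.2=0.6$, whatever the third does. A true gate also stays true when one of these two terms is its own output, since the drift points strictly into the true region. Constants and signs give AND, OR and negation.

*Latches.* A latch with data $D$ and enable signal $\phi$ consists of three gates:
$$P=D\wedge\phi,\qquad P'=D\vee\neg\phi,\qquad Q=\operatorname{maj}(Q,P,P').$$
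It is *closed* if $P$ is false and $P'$ is true. While $\phi$ is false, the latch closes within time 60, stays closed, and then keeps the value of $Q$.

Suppose the latch starts closed and $D$ stays true. Then $P'$ stays true regardless of $\phi$. Hence $Q$ stays true once it is true, and it becomes true if $\phi$ is true for time 120. The mirror statement holds when $D$ stays false.

*Timing.* Take a clock of rate $\rho=1/(10^4G)$, where $G$ is the total number of gates. Let the gates $Z_2$ and $Z_3$ have the clock variables $\xi_2$ and $\xi_3$ as inputs. Put
$$\phi=Z_2\wedge\neg Z_3,\qquad\psi=\neg Z_2\wedge Z_3 .$$
Number the phases modulo 6. Let $J$ and $J'$ be the first $0.08/\rho=800G$ time units of phases 3 and 6. By (9) and (C0):

- $\xi_2\ge1$ in phases 6 and 1, and $\xi_2\le-1$ in phases 3 and 4;
- $\xi_3\le-0.6$ in phases 1 and 2 and in $J$, and $\xi_3\ge0.6$ in phases 4 and 5 and in $J'$.

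Hence the following statements hold, each after an initial delay of at most 120:

- $\phi$ is true in phase 1, and false from the start of $J$ to the end of the next $J'$;
- $\psi$ is true in phase 4, and false from the start of $J'$ to the end of the next $J$.

*Iteration.* Use two registers $X$ and $Y$ of $m$ latches each. Register $Y$ has enable signal $\phi$ and data $F(X)$, computed by gates. Register $X$ has enable signal $\psi$ and data $Y$.

Start every gate at $\pm(1,1)$. Choose the signs so that $X=Y=s_0$, all latches are closed, the circuit is evaluated on $s_0$, the gates $Z_2,\phi$ are true, and the gates $Z_3,\psi$ are false.

We claim that at the end of the $k$-th interval $J'$, all latches are closed, $X=F^k(s_0)$, and the circuit has settled. For $k=0$, this refers to time 0. Assume the claim for $k$. Until the end of the next $J$, the signal $\psi$ is false, so $X$ and the circuit keep their values. Thus $Y$ acquires $F^{k+1}(s_0)$ in phase 1, keeps it, and closes during $J$. From then until the end of the next $J'$, the signal $\phi$ is false and $Y$ is constant. Thus $X$ acquires the same value in phase 4 and keeps it. By the end of $J'$, register $X$ has closed and the circuit has settled. This proves the claim.

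Let $\xi_N$ be the variable $\zeta$ of the gate $Q$ in the last latch of $X$, and apply Theorem 1. All variables stay in $[-2.08,2.08]$.

If every iterate has last bit 0, this gate is false at all times. Then $T=\infty$, and the clock oscillates forever by Lemma 5. If some iterate has last bit 1, then $T=\infty$ would give $\xi_N\ge0.9$ at some time, contrary to Theorem 1. ∎

*Remark 2.* The one-way couplings need $\epsilon\ne1$. At $\epsilon=1$, all active robots climb the same function. While the edge set is fixed and $\lambda_3$ is simple, an error-free unit-gain run then satisfies $\dot\lambda_3=\sum_i\|\dot p_i\|^2$. Since $\lambda_3\le n$, it cannot sustain the steady oscillation of our clock.

*Remark 3.* All our mobile robots except robot 1 are false alarms of the check (2). An exact check would not rescue these teams. Only robot 1 would then be active at the start, and its own motion cannot change the graph obtained by deleting it. More generally, if adding one link makes a graph biconnected, then neither endpoint was an articulation point beforehand.

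## V. Examples

The following examples are exact consequences of Section IV. They use no simulation.

**Example 1.** Take $\epsilon=0.05$, as in [1]. Then
$$r_+=\tfrac{625}{36},\qquad r_-=\tfrac{961}{144},\qquad\nu_+=\tfrac4{25},\qquad\nu_-=\tfrac{220}{961}.$$
Join robots $i$ and $j$ by the two resistors $\hat c_{i+,j-}=20$ and $\hat c_{i+,j+}=11$. Equation (6) gives
$$\partial_iH_j(0)=\tfrac{16}3\nu_+\big(20\cdot\tfrac{55}{36}-11\cdot\tfrac{25}9\big)=0,\qquad\partial_jH_i(0)=\tfrac{400}{27}\big(\tfrac{4400}{961}-\tfrac{44}{25}\big)\approx41.8 .$$
To leading order, robot $i$ responds to the motion of robot $j$, while $j$ does not respond to $i$. Every communication link is nevertheless undirected.

**Example 2.** Apply Theorem 1 to a clock together with a fourth variable that has drift $-\xi_4^3-1+\delta_4$ and starts at $-1$. This gives an open set of initial configurations in which only four robots move. At unit gain, three of them oscillate forever, no link is created or lost, and the articulation point remains.

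## VI. Conclusions

We studied the controller of [1] acting alone in its planar Gaussian disk model, for every fixed $\epsilon\in(0,1)$. It can require travel $2^{n^c}$ on teams that it does make biconnected, and neither exact estimation nor any schedule of nonnegative gains removes this bound. For rational $\epsilon$, its successful initial configurations cannot be recognized in polynomial time unless P = PSPACE.

These are worst-case results. Our teams contain large, tight clusters, the mobile robots oscillate with small amplitude, and we have not optimized $c$. It remains open whether similar bounds hold when robots keep a fixed minimum separation, and how the controller behaves on uniformly random teams.
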